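\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\M}{\overline{M}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\rot}{rot}
\allowdisplaybreaks

\title{Mode Locking of the Noise Delay and Besicovitch Pseudo Almost Periodicity of Stochastic Neural Networks without Smallness Conditions}
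\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Besicovitch pseudo almost periodic solutions in distribution of delayed stochastic neural networks are usually obtained by a contraction argument, which needs small weights. We replace smallness by a condition on the delays in the noise term. Our networks have Lipschitz activations and bounded coefficients that are limits in the mean of Bohr almost periodic functions. The noise weight matrix is uniformly invertible, and its diagonal and its other nontrivial entries stay away from zero. The noise functions are $C^2$, with isolated zeros and almost everywhere nonzero derivative. The noise delays $r$ are Lipschitz and Bohr almost periodic, with $\inf r>0$ and $\sup\dot r<1$. We prove that every bounded solution is Besicovitch almost periodic in distribution, whatever the size of the weights, provided that the map $t\mapsto t-r(t)$ of each diagonal noise delay is not mode locked, in a one-sided sense. A pseudo almost periodic version follows. The condition is sharp: for every locked delay, some scalar network in the class has a bounded solution that is not Besicovitch almost periodic in distribution. For $r(t)=a+\kappa\sin t$ with $0<\kappa<1$, the conclusion thus holds throughout the class for a set of $a>\kappa$ of positive measure, and fails for an open dense set.
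\end{abstract}

\section{Introduction}

A central question in the theory founded by Bohr and extended by Besicovitch \cite{Be} is whether the bounded solutions of an almost periodic equation are almost periodic. For deterministic equations the answer is negative, even if all solutions are ultimately bounded \cite{FF}. For stochastic equations, almost periodicity has to be sought in distribution rather than in mean square \cite{MR}, and it has been derived from additional assumptions such as Favard separation \cite{LW} or dissipativity \cite{FQZ}.

Besicovitch almost periodicity in distribution was studied for stochastic neural networks (NNs) in \cite{LiW}. Li, Cao and Li \cite{LCL} introduced its pseudo almost periodic version and applied it to a network whose noise term is $\sum_jU_{ij}(t)\delta_j(x_j(t-r_{ij}(t)))\dd w_j(t)$, with $\delta_j(0)=0$. They assume that the weights are so small that the network is a contraction. This excludes multistable, oscillating and chaotic networks, and leaves open whether the concept describes their response to almost periodic inputs.

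On the one hand, noise can act as a substitute for contraction. An autonomous delay equation with uniformly nondegenerate noise has at most one invariant measure, although it need not be strong Feller \cite{HMS,KS}. The noise of \cite{LCL}, however, is degenerate: it switches off when the delayed state reaches a zero of $\delta_j$. The closest ergodic result for such noise that we know is that of Scheutzow \cite{Sc} on the scalar linear equation $\mathrm{d}X(t)=X(t-1)\dd W(t)$. Densities for degenerate delay equations are studied in \cite{BM,CE}.

On the other hand, a time-varying delay carries a dynamical system of its own, the access map $t\mapsto t-r(t)$. Otto, M\"uller and Radons \cite{OMR} discovered that mode locking of this map changes the Lyapunov spectrum of deterministic delay equations. It also produces laminar chaos, in which plateaus alternate with bursts; see \cite{MBR} for quasi-periodic delays. Rotation numbers and mode locking beyond the periodic case are treated in \cite{Kw,BJ}.

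This paper shows that mode locking decides the question above for a natural class of stochastic NNs. The class is given by $(H_1)$--$(H_4)$ below. Roughly, the noise weight matrix is invertible, the noise functions have isolated zeros and no flat parts, and the noise delays are positive with derivative below one. No condition is placed on the size or sign of the bounded coefficients. The results are as follows.
\begin{itemize}
\item If the delays $r_{jj}$ are unlocked (Definition \ref{d:lock}), for instance constant, then every bounded solution is Besicovitch almost periodic in distribution (Theorem \ref{t:ap}). The network may have many stationary regimes, and we classify them (Theorem \ref{t:reg}).
\item If bounded ergodic perturbations are added to all parameters of such a network, delays included, then every solution with bounded $p$-th moments, $p\ge2$, is Besicovitch pseudo almost periodic in distribution (Theorem \ref{t:pap}).
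\item For every locked delay, the first conclusion fails for some scalar network in the class (Theorem \ref{t:conv}).
\end{itemize}
These results do not contain those of \cite{LCL}, which allow singular noise weights, vanishing delays and a wider coefficient class, and which give exponential stability.

The mechanism is the following. A neuron that has just received noise cannot return exactly to a zero of $\delta_j$ within a short time $h$. One delay later, this excursion produces noise again. If the delay is unlocked, the gains of $h$ accumulate until the noisy periods fill the time axis. If it is locked, noise-free gaps can persist, and information can be stored in them forever. We use the generalized coupling of \cite{HMS}, switched on and off as in \cite{Sc}. Our Lemma \ref{l:rough} plays the role of Norris' lemma \cite{No}. The link between translation numbers in the mean and invariant measures is in the spirit of \cite{LSS}. The counterexample uses the finite-time extinction of linear delay equations \cite{WY}.

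Section 2 gives the definitions and the model. Section 3 classifies the stationary regimes. Section 4 proves the theorems on almost periodicity and their converse. Examples are given in Section 5 and conclusions in Section 6.

\section{Preliminaries and model description}

We write $|\cdot|$ for the maximum norm, $\dirac$ for Dirac masses, and
\[
\M(F)=\limsup_{l\to\infty}\frac1{2l}\int_{-l}^lF(t)\dd t .
\]
The distance $d_{BL}$ between two laws is the supremum of the difference of their integrals over $1$-Lipschitz functions bounded by $1$. It is jointly convex and at most $2$.

\begin{definition}\label{d:B}
The class $\cB$ consists of the bounded measurable functions $u$ such that, for each $\eps>0$, some Bohr almost periodic $v$ satisfies $\M|u-v|<\eps$. We use the same notation for sequences on $\Z$.
\end{definition}

This is the bounded part of the classical Besicovitch space. It is smaller than the class defined by translation numbers in \cite{LCL}, which is called mean almost periodic in \cite{LSS}.

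Let $\mu,\nu$ be locally finite measures of infinite mass on the Lebesgue sets of $\R$. We always assume:
\begin{itemize}
\item[$(A_1)$] $\limsup_{l\to\infty}\mu([-l,l])/\nu([-l,l])<\infty$.
\item[$(A_2)$] For each $s\in\R$ there is $C$ such that $\mu(A+s)\le C\mu(A)$ and $\nu(A+s)\le C\nu(A)$ for all $A$ outside some bounded interval.
\end{itemize}
A function $F\ge0$ is \emph{$(\mu,\nu)$-ergodic} if $\nu([-l,l])^{-1}\int_{-l}^lF\dd\mu\to0$.

\begin{definition}[\cite{LiW,LCL}]\label{d:ap}
A process $x$ is \emph{Besicovitch almost periodic in distribution} if, for each $\eps>0$, the numbers $\tau$ with
$\M\big(d_{BL}(\Law x(\cdot+\tau),\Law x(\cdot))\big)<\eps$
form a relatively dense set. It is \emph{Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution} if it is the sum of such a process and a process $x^0$ for which $d_{BL}(\Law x^0(\cdot),\dirac_0)$ is $(\mu,\nu)$-ergodic.
\end{definition}

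The cited papers use $d_{BL}^p$. As $d_{BL}$ is bounded, the exponent makes no difference.

\begin{definition}\label{d:lock}
A delay $r$ is \emph{admissible} if it is Bohr almost periodic and Lipschitz, $\inf r>0$ and $\operatorname{ess\,sup}\dot r<1$. Then $R(t)=t-r(t)$ is an increasing bi-Lipschitz map. Put $\psi=R^{-1}$. We call $r$ \emph{unlocked} if for every $h>0$ there is $k\ge1$ such that
\begin{equation}\label{e:unl}
(\psi+h)^k(t)\ge\psi^{k+1}(t)\qquad\text{for all }t\in\R,
\end{equation}
where powers denote iterates. Otherwise $r$ is \emph{locked}.
\end{definition}

The function $\psi(t)-t=r(\psi(t))$ is Bohr almost periodic, because an $\eps$-translation number of $r$ is a $\mathrm{Lip}(\psi)\eps$-translation number of it.

\begin{remark}\label{r:rot}
For periodic $r$, the rotation number $\rot\psi=\lim_k(\psi^k(t)-t)/k>0$ exists uniformly in $t$. Inequality \eqref{e:unl} gives $\rot(\psi+h)\ge(1+1/k)\rot\psi$. Hence $r$ is unlocked if and only if $\rot(\psi+h)>\rot\psi$ for all $h>0$. So locking is one-sided mode locking in the usual sense.
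\end{remark}

We study the network of \cite{LCL}: for $i=1,\dots,n$,
\begin{align}\label{e:net}
\mathrm{d}x_i(t)={}&\Big[-k_i(t)x_i(t)+\sum_{j=1}^nc_{ij}(t)f_j(x_j(t))+\sum_{j=1}^nd_{ij}(t)g_j(x_j(t-\eta_{ij}(t)))+I_i(t)\Big]\mathrm{d}t\nonumber\\
&+\sum_{j=1}^nU_{ij}(t)\delta_j(x_j(t-r_{ij}(t)))\dd w_j(t).
\end{align}
Here $w$ is an $(\cF_t)$-Brownian motion and all delays take values in $[0,\rho]$. Let $\cC=C([-\rho,0],\R^n)$ with the supremum norm $\|\cdot\|$, and let $x_t=x(t+\cdot)\in\cC$. A solution is a continuous adapted process satisfying \eqref{e:net} on $\T=\R$ or on a half-line $\T=[t_0,\infty)$. When Definition \ref{d:ap} is applied, the solution is set to zero off $\T$. We call it \emph{bounded} if
\begin{equation}\label{e:bdd}
\lim_{A\to\infty}\M\big(\one_\T(t)P(\|x_t\|>A)\big)=0 .
\end{equation}
By the Burkholder--Davis--Gundy (BDG) inequality, this holds if $\sup_tE|x(t)|^2<\infty$.

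Collect the parameters in $u=(k_i,c_{ij},d_{ij},I_i,\eta_{ij},U_{ij},r_{ij})$. Our hypotheses are:
\begin{itemize}
\item[$(H_1)$] $u\in\cB$.
\item[$(H_2)$] The functions $f_j,g_j,\delta_j$ are Lipschitz. Each $\delta_j$ is $C^2$, its zero set $Z_j$ is discrete, and $\delta_j'\ne0$ almost everywhere.
\item[$(H_3)$] $\inf_t|\det U(t)|>0$, and $\inf_t|U_{jj}(t)|>0$ for all $j$. Every other entry satisfies either $U_{ij}\equiv0$ or $\inf_t|U_{ij}(t)|>0$.
\item[$(H_4)$] All $r_{ij}$ are admissible.
\item[$(H_5)$] All $r_{jj}$ are unlocked.
\end{itemize}
We write $j\to i$ if $U_{ij}\not\equiv0$, and put $r^-=\min_{i,j}\inf r_{ij}$. The maps $R$ and $\psi$ of $r_{ij}$ are denoted by $R_{ij}$ and $\psi_{ij}$.

Let $K$ be a compact box containing the values of $u$, with delay coordinates in $[0,\rho]$. Then \eqref{e:net} is the case $e=u$ of
\begin{equation}\label{e:gen}
\mathrm{d}x(t)=b(e(t),x_t)\dd t+\sigma(e(t),x_t)\dd w(t).
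\end{equation}
The maps $b,\sigma$ are continuous on $K\times\cC$ and $L$-Lipschitz in the second variable. Section 3 uses nothing else about $b$.

Let $\cE$ be the Polish space of measurable maps $e:\R\to K$, with the metric $d_\cE(e,e')=\frac12\int\exp(-|s|)|e(s)-e'(s)|\dd s$ and the shifts $\theta_te=e(t+\cdot)$. Let $P^e_t(\phi,\cdot)$ be the law of $x_t$ for \eqref{e:gen} with $x_0=\phi$. It is jointly continuous in $(t,e,\phi)$, by the BDG and Gronwall inequalities and dominated convergence.

Let $\mathcal H$ be the closure of $\{\theta_tu\}$ in $\cE$. Every $e\in\mathcal H$ has a version satisfying $(H_3)$ with the same constants and the same zero entries. Its noise delays are locally uniform limits of translates of the $r_{ij}$. They therefore obey the same bounds as the $r_{ij}$, and the diagonal ones satisfy \eqref{e:unl} with the same $k=k(h)$.

\begin{lemma}\label{l:env}
Let $u\in\cB$. The measures $\frac1{2l}\int_{-l}^l\dirac_{\theta_tu}\dd t$ converge weakly to an ergodic shift-invariant probability $\m$ on $\mathcal H$, and
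\begin{equation}\label{e:env}
\int d_\cE(\theta_\tau e,e)\dd\m=\M|u(\cdot+\tau)-u(\cdot)| .
\end{equation}
Moreover, $t\mapsto F(\theta_tu)$ lies in $\cB$ for each bounded Lipschitz $F$ on $\cE$.
\end{lemma}

\begin{proof}
The approximants $v$ of Definition \ref{d:B} may be projected onto $K$. They satisfy $\M(d_\cE(\theta_tu,\theta_tv))\le\M|u-v|$. The orbit of $v$ is relatively compact and $F(\theta_tv)$ is Bohr almost periodic. This gives the last assertion, and shows that the empirical measures of $v$ converge. Those of $u$ are then Cauchy for $d_{BL}$. Their limit $\m$ is invariant and satisfies \eqref{e:env}. Finally,
\[
\int\Big|\frac1T\int_0^TF\circ\theta_s\dd s-\m(F)\Big|\dd\m=\M\Big|\frac1T\int_0^TF(\theta_{\cdot+s}u)\dd s-\m(F)\Big| .
\]
The right side tends to $0$ as $T\to\infty$, because moving averages of a Bohr almost periodic function converge uniformly. Hence $\m$ is ergodic.
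\end{proof}

\section{Stationary regimes of the network}

In this section $(H_1)$--$(H_5)$ hold. For the two lemmas, fix $e\in\mathcal H$ and $\phi\in\cC$, and let $x$ solve \eqref{e:gen} with $x_0=\phi$. The symbols $U_{ij},R_{ij},\psi_{ij}$ now refer to $e$. Put
\[
\sigma_{ij}(t)=U_{ij}(t)\delta_j(x_j(R_{ij}(t))),\qquad N_j=\{t>0:\sigma_{jk}(t)\neq0\text{ for some }k\}.
\]
The set $N_j$ is open. It consists of the times at which neuron $j$ receives noise. The first lemma says that terms read at different noisy times cannot cancel each other.

\begin{lemma}\label{l:rough}
Almost surely the following holds. Let $\gamma$ be any $\R^n$-valued function of bounded variation on a compact subinterval of $[2\rho,\infty)$, with $\gamma^{\mathsf T}\sigma=0$ almost everywhere. Then, for all $i,j$ and almost every $v$ with $R_{ij}(v)\in N_j$,
\begin{equation}\label{e:block}
\sum_{m:\,R_{mj}(v)=R_{ij}(v)}\gamma_m(v)U_{mj}(v)=0 .
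\end{equation}
\end{lemma}

\begin{proof}
Fix $j$, and write $R_m=R_{mj}$, $U_m=U_{mj}$ and $Y=\delta_j(x_j)$. For $s\ge\rho$ let
\[
W_s(v)=\sum_k\delta_k(x_k(R_{jk}(s)))\int_s^{s+v}U_{jk}\dd w_k .
\]
By the BDG inequality, $E\sup_{v\le\eps}|x_j(s+v)-x_j(s)-W_s(v)|^2=O(\eps^2)$. Apply the Borel--Cantelli lemma along dyadic $\eps$, and then Taylor's formula. For each fixed $s$, almost surely,
\begin{equation}\label{e:exp}
Y(s+v)=Y(s)+\delta_j'(x_j(s))W_s(v)+O(v^{3/4})\qquad(v\downarrow0).
\end{equation}
If $s\notin N_j$, then $W_s=0$. If $s\in N_j$, then, given $\cF_s$, the process $W_s$ has independent Gaussian increments, with variance rate bounded below by a positive $\cF_s$-measurable number. By the occupation times formula and $(H_2)$, almost surely $\delta_j'(x_j(s))\ne0$ for almost every $s\in N_j$.

\emph{Step 1: a null event.} Fix $i$, disjoint index sets $J_0,J_-,J_+$, and $t\ge2\rho$ such that $R_m(t)<s:=R_i(t)$ for $m\in J_-$. For $q\in\R^n$ define
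\[
\Theta(q,v)=\frac{-1}{\delta_j'(x_j(s))}\Bigg(Y(s)+\frac{\sum_{J_-}q_mU_m(v)Y(R_m(v))+\sum_{J_+}q_mU_m(v)}{\sum_{J_0}q_mU_m(v)}\Bigg).
\]
Let $F_{q,\eps}$ be the proportion of $v\in[t,t+\eps]$ for which $\Theta(q,v)$ is defined and
\[
|W_s(R_i(v)-s)-\Theta(q,v)|\le\eps^{2/3}.
\]
Let $\Omega_t$ be the event that $s\in N_j$ and that, for all small dyadic $\eps$, some $q\in\eps\Z^n$ with $|q|\le1/\eps$ has $F_{q,\eps}\ge1/2$.

For small $\eps$, all the $\Theta(q,v)$ are $\cF_s$-measurable. Since $R_i$ is bi-Lipschitz, on $\{s\in N_j\}$ we have, with an $\cF_s$-measurable $C<\infty$,
\[
E[F_{q,\eps}^l\mid\cF_s]\le\frac{l!}{\eps^l}\int_{t=v_0<v_1<\dots<v_l<t+\eps}\prod_{k=1}^l\frac{C\eps^{2/3}}{\sqrt{v_k-v_{k-1}}}\dd v_1\cdots\mathrm{d}v_l\le l!\,(2C)^l\eps^{l/6}.
\]
There are $O(\eps^{-2n})$ values of $q$. Taking $l=12n+6$ gives $P(\Omega_t)=0$. By Fubini's theorem, almost surely $\Omega_t$ fails for almost every $t$, for all choices of $i,J_0,J_\pm$, and \eqref{e:exp} holds for almost every $s$. Fix such a path. This choice does not involve $\gamma$.

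\emph{Step 2: a pathwise argument.} Suppose that \eqref{e:block} fails for some $\gamma$ on a set of positive measure. At each $v$ in this set choose a violating index $i$ with $R_i(v)$ maximal. Let
\begin{gather*}
J_0=\{m:R_m(v)=R_i(v)\},\qquad J_-=\{m:R_m(v)<R_i(v)\},\\
J_+=\{m:R_m(v)>R_i(v),\ R_m(v)\notin N_j\}.
\end{gather*}
These data are constant on some set $D$ of positive measure. By maximality, the remaining indices form groups that satisfy \eqref{e:block}. So the $j$-th component of $\gamma^{\mathsf T}\sigma=0$ reads
\begin{equation}\label{e:col}
\sum_{m\in J_0\cup J_-\cup J_+}\gamma_m(v)U_m(v)Y(R_m(v))=0\qquad\text{for almost every }v\in D .
\end{equation}
Almost every $t\in D$ has the following properties: it is a density point of $D$; $\gamma$ is differentiable and $U$ is approximately continuous at $t$; \eqref{e:exp} holds at each $R_m(t)$; and $\delta_j'(x_j(R_i(t)))\ne0$.

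For such $t$, put $q_m=\gamma_m(t)Y(R_m(t))$ on $J_+$ and $q_m=\gamma_m(t)$ elsewhere, and round $q$ to $\eps\Z^n$. Since $\sum_{J_0}\gamma_m(t)U_m(t)\ne0$, all but a fraction $o(1)$ of the points $v\in[t,t+\eps]$ lie in $D$ and have $\sum_{J_0}q_mU_m(v)$ bounded away from zero. At these points, inserting \eqref{e:exp} and $\gamma(v)=\gamma(t)+O(\eps)$ into \eqref{e:col} gives
\[
W_s(R_i(v)-s)=\Theta(q,v)+O(\eps^{3/4}).
\]
Thus $\Omega_t$ occurs for almost every $t\in D$, which contradicts Step 1.
\end{proof}

We shall twice use the following description of the solution. Let $2\rho\le s<t\le s+r^-$. On $[s,t]$ the matrix $\sigma(\cdot)$ is $\cF_s$-measurable. Given $\cF_s$, the process $X=\int_s^\cdot\sigma\dd w$ is therefore centered Gaussian, with Cameron--Martin space
\[
V=\Big\{\int_s^\cdot\sigma(v)\xi(v)\dd v:\ \xi\in L^2([s,t],\R^n)\Big\}.
\]
On $[s,t]$ we have $x=\Gamma(X)$, where $y=\Gamma(X)$ solves $y(\cdot)=x(s)+\int_s^\cdot b(e(v),y_v)\dd v+X(\cdot)$ with $y_s=x_s$. The map $\Gamma$ sends the continuous paths starting at $0$ onto those starting at $x(s)$. By Gronwall's inequality,
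\begin{equation}\label{e:Gam}
\|\Gamma(X+\zeta)-\Gamma(X)-\zeta\|_\infty\le\big(\exp(L(t-s))-1\big)\|\zeta\|_\infty .
\end{equation}

\begin{lemma}\label{l:spread}
There is $T_0$, independent of $e$ and $\phi$, such that
\[
P\big(x_j(v)\notin Z_j,\ x_i(t)\in Z_i\big)=0\qquad\text{whenever }j\to i,\ v\ge2\rho,\ t\ge v+T_0 .
\]
\end{lemma}

\begin{proof}
Let $U^-=\min_i\inf|U_{ii}|$ and $U^+=\max_{i,j}\sup|U_{ij}|$. Choose $h\in(0,r^-]$, the same for all $e\in\mathcal H$, with $\kappa:=\exp(Lh)-1<U^-/U^+$. Write $\psi=\psi_{ii}$. We first show that, for fixed $v\ge2\rho$ and $t\in[\psi(v),\psi(v)+h]$,
\begin{equation}\label{e:step}
x_i(t)\notin Z_i\quad\text{almost surely on }\{v\in N_i\}.
\end{equation}
Put $s=t-h\ge v$, condition on $\cF_s$, and assume $v\in N_i$.

Suppose that $|\zeta_i(t)|\le\kappa\|\zeta\|_\infty$ for all $\zeta\in V$. By the Hahn--Banach theorem, $\zeta_i(t)=\int\zeta\cdot\mathrm{d}\varsigma$ on $V$, for a vector measure $\varsigma$ on $[s,t]$ with $\sum_m|\varsigma_m|([s,t])\le\kappa$. With $\mathbf e_i$ the $i$-th unit vector, the function $\gamma=\mathbf e_i-\varsigma([\,\cdot\,,t])$ has bounded variation and satisfies $\gamma^{\mathsf T}\sigma=0$ almost everywhere. Near $\psi(v)\in[s,t]$ the values of $R_{ii}$ lie in $N_i$. Yet the sum \eqref{e:block} with $j=i$ has modulus at least $U^--\kappa U^+>0$. By Lemma \ref{l:rough}, this situation has probability zero.

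So there is $\zeta=\int_s^\cdot\sigma\xi\in V$ with $\zeta_i(t)>\kappa\|\zeta\|_\infty$. Write $X=X'+\alpha\zeta$ with $\alpha=\int_s^t\xi\cdot\mathrm{d}w/\|\xi\|_{L^2}^2$. Then $\alpha$ is a nondegenerate Gaussian variable independent of $X'$. By \eqref{e:Gam}, the $i$-th coordinate of $\Gamma(X'+\alpha\zeta)(t)$ is strictly increasing in $\alpha$. Hence the conditional law of $x_i(t)$ has no atoms. As $Z_i$ is countable, \eqref{e:step} follows.

If $x_i(t)\notin Z_i$, then $\psi(t)\in N_i$. Since $\psi$ is bi-Lipschitz, there is $h'>0$ with $\psi\circ(\psi+h)\ge(\psi+h')^2$. So on $\{v\in N_i\}$ each fixed point of the interval $[\psi^2(v),(\psi+h')^2(v)]$ lies almost surely in $N_i$. By induction, the same is true of the intervals $[\psi^{2k}(v),(\psi+h')^{2k}(v)]$.

Let $k_0$ be given by \eqref{e:unl} for $h'$. For $k\ge k_0$ we have $(\psi+h')^{2k}\ge\psi^{2k+2}$, so these intervals cover $[\psi^{2k_0}(v),\infty)$. Applying \eqref{e:step} once more, we get $x_i(t)\notin Z_i$ almost surely on $\{v\in N_i\}$, for each $t\ge v+(2k_0+1)\rho$. Finally, $x_j(v)\notin Z_j$ and $j\to i$ imply $\psi_{ij}(v)\in N_i$. So we may take $T_0=(2k_0+2)\rho$, with $k_0$ maximized over $i$.
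\end{proof}

A \emph{stationary law} is an invariant probability $\pi(\mathrm{d}e,\mathrm{d}\phi)=\m(\mathrm{d}e)\pi_e(\mathrm{d}\phi)$ of the Markov process $(\theta_te,x_t)$. Invariance means that $\pi_eP^e_t=\pi_{\theta_te}$ for $\m$-almost every $e$, for each $t\ge0$. The \emph{pattern} of $\phi\in\cC$ is the element $a\in\prod_j(Z_j\cup\{*\})$ with $a_j=\phi_j(0)$ if $\phi_j(0)\in Z_j$, and $a_j=*$ otherwise. Neuron $j$ is \emph{resting} in the first case and \emph{active} in the second.

\begin{theorem}\label{t:reg}
Assume $(H_1)$--$(H_5)$. For each pattern $a$, at most one stationary law $\pi^a$ is carried by the segments of pattern $a$. Every stationary law is a countable convex combination of these, and
\begin{equation}\label{e:mix}
\lim_{t\to\infty}\int d_{BL}\big(P^e_t(\phi,\cdot),\pi^a_{\theta_te}\big)\,\pi^a(\mathrm{d}e,\mathrm{d}\phi)=0 .
\end{equation}
\end{theorem}

\begin{proof}
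\emph{Step 1: the pattern is conserved.} Start the process from a stationary law $\pi$, and let $\chi_j(t)=\one\{x_j(t)\notin Z_j\}$. By Lemma \ref{l:spread}, $\chi_j(v)\le\chi_j(t)$ almost surely for $v\ge2\rho$ and $t\ge v+T_0$. Both sides have the same expectation, so they are equal almost surely. Comparing two times with a common later one and using stationarity, we get $\chi_j(t)=\chi_j(0)$ almost surely for each $t\ge-\rho$.

A continuous path that lies in $Z_j$ at all rational times is constant. So resting neurons are constant, and the restriction of $\pi$ to each pattern is invariant. The first marginal of this restriction is invariant and at most $\m$. By ergodicity it is a multiple of $\m$. This gives the decomposition of $\pi$.

Now let $\pi,\pi'$ be stationary laws with the same pattern, and let $S$ be its set of active neurons. The case $S=\emptyset$ is trivial. By Lemma \ref{l:spread}, $U_{ij}\equiv0$ for $j\in S$ and $i\notin S$. So $U$ is block triangular, and its block $U_{SS}$ satisfies $(H_3)$. The columns $j\notin S$ of $\sigma$ vanish. Hence the active coordinates solve a system \eqref{e:gen} of dimension $|S|$ that satisfies our hypotheses. We may therefore assume that all neurons are active.

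\emph{Step 2: full support.} Now every $N_j$ has full measure, almost surely. Let $2\rho\le s<t\le s+r^-$, and let a vector measure $\varsigma$ on $(s,t]$ annihilate $V$. Then $\gamma=\varsigma([\,\cdot\,,t])$ satisfies $\gamma^{\mathsf T}\sigma=0$ almost everywhere. Summing \eqref{e:block} over the groups of equal delays gives $\gamma^{\mathsf T}U=0$. Hence $\gamma=0$ almost everywhere, and $\varsigma=0$.

Thus $V$ is dense in the continuous paths starting at $0$, and $X$ has full support there. Given $\cF_s$, the path $x=\Gamma(X)$ has full support among the paths starting at $x(s)$. Apply this on consecutive intervals. For $\pi$-almost every $(e,\phi)$, the law of $x$ on any compact subinterval of $(2\rho,\infty)$ has full support. The same holds for $\pi'$.

\emph{Step 3: nearby initial data.} Put
\[
\Delta_e(\phi,\phi')=\limsup_{t\to\infty}d_{BL}\big(P^e_t(\phi,\cdot),P^e_t(\phi',\cdot)\big).
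\]
We claim that
\begin{equation}\label{e:loc}
\lim_{\phi'\to\phi}\Delta_e(\phi,\phi')=0\qquad\text{for $\pi$-almost every }(e,\phi).
\end{equation}
Choose a constant $\bar x\in\R^n$ with $\delta_j(\bar x_j)\ne0$ for all $j$. At this constant segment, $\sigma=U\operatorname{diag}(\delta_j(\bar x_j))$. So there is $\eps_0>0$ such that $\sigma$ has a uniformly bounded inverse on the segments within $2\eps_0$ of $\bar x$. Let $H=\rho+1$ and $\chi(t)=\one\{\|x_t-\bar x\|\le\eps_0\}$. Let $\iota_k$ be the indicator that $\chi\equiv1$ on $[kH,(k+1)H]$, and put $n_k=\iota_0+\dots+\iota_{k-1}$.

By Birkhoff's theorem, $n_k/k$ converges almost surely. On the invariant event that the limit is $0$, all $\iota_k$ vanish almost surely. An invariant event of a stationary Markov process is almost surely determined by the initial state. By Step 2, $P(\iota_k=1\mid e,x_0)>0$ for large $k$. Hence the limit is almost surely positive. So, for $\pi$-almost every $(e,\phi)$ and each $\eps>0$, there are $c,A>0$ such that the event
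\[
\Omega_0=\{n_k\ge ck-A\text{ for all }k\}
\]
has probability at least $1-\eps$. Fix such $(e,\phi)$. For $\Lambda\ge1$, let $y$ solve
\[
\mathrm{d}y=b(e(t),y_t)\dd t+\sigma(e(t),y_t)\dd w+\Lambda\chi(t)(x(t)-y(t))\dd t,\qquad y_0=\phi' .
\]
Put $z=x-y$ and $z_k^*=\sup\{|z(t)|:kH-\rho\le t\le(k+1)H\}$. Below, $C$ does not depend on $k$, $\Lambda$ or $\phi'$.

In It\^o's formula for the eighth power of the Euclidean norm of $z$, the feedback term is nonpositive. The BDG and Gronwall inequalities therefore give
\begin{equation}\label{e:z8}
E[(z_k^*)^8\mid\cF_{kH}]\le C\|z_{kH}\|^8 .
\end{equation}
On $[kH,(k+1)H]$ write $\mathrm{d}z=-\Lambda\chi z\dd t+\mathrm{d}Y$ with $Y(kH)=0$. By \eqref{e:z8} and Kolmogorov's criterion, the $\frac14$-H\"older seminorm $[Y]$ satisfies $E([Y]\mid\cF_{kH})\le C\|z_{kH}\|$. If $\iota_k=1$, then
\[
z(t)=\exp(-\Lambda(t-kH))\big(z(kH)+Y(t)\big)+\Lambda\int_{kH}^t\exp(-\Lambda(t-v))\big(Y(t)-Y(v)\big)\dd v ,
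\]
and hence $\|z_{(k+1)H}\|\le C\Lambda^{-1/4}(\|z_{kH}\|+[Y])$. Together with \eqref{e:z8}, this gives
\[
E\big[\Lambda^{\iota_k/4}\|z_{(k+1)H}\|\bigm|\cF_{kH}\big]\le C\|z_{kH}\| .
\]
By iteration, $E[\Lambda^{n_k/4}z_k^*]\le C^{k+1}\|\phi-\phi'\|$. Fix $\Lambda$ with $\Lambda^{c/4}\ge2C$. Then
\begin{equation}\label{e:sum}
E\Big[\one_{\Omega_0}\sum_kz_k^*\Big]\le2C\Lambda^{A/4}\|\phi-\phi'\| .
\end{equation}

Let $\xi=\Lambda\chi\,\sigma(e(t),y_t)^{-1}z$ up to the first time $\tau$ at which $\|z_t\|\ge\eps_0$ or $\|\xi\|_{L^2[0,t]}\ge\eps$, and let $\xi=0$ afterwards. By \eqref{e:sum}, if $\phi'$ is close to $\phi$, then with probability at least $1-2\eps$ we have $\tau=\infty$ and $\|z_t\|\to0$. Let $\tilde y$ solve \eqref{e:gen} from $\phi'$, driven by $w+\int_0^\cdot\xi$. It equals $y$ on $\{\tau=\infty\}$. By Girsanov's theorem and Pinsker's inequality, $d_{BL}(\Law\tilde y_t,P^e_t(\phi',\cdot))\le\eps$ for all $t$. So $\Delta_e(\phi,\phi')\le5\eps$, which proves \eqref{e:loc}.

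\emph{Step 4: conclusion.} Give $(e,x_0,x_0')$ the law $\m(\mathrm{d}e)\,\pi_e\otimes\pi_e'$, and run $x,x'$ with independent Brownian motions. The bounded process $\Delta(t)=\Delta_{\theta_te}(x_t,x_t')$ is stationary. Fix $T>3\rho$. Convexity of $d_{BL}$ and Fatou's lemma give $\Delta(0)\le E[\Delta(T)\mid e,x_0,x_0']$. The expectations agree, so equality holds. The second moments also agree, so $\Delta(T)=\Delta(0)$ almost surely.

The point $(\theta_Te,x_T)$ almost surely satisfies \eqref{e:loc}. Given $(e,x_0,x_0',x_T)$, the law of $x_T'$ has full support, so $\Delta(T)$ takes arbitrarily small values with positive conditional probability. Hence $\Delta(0)=0$ almost surely. Integrating in $x_0'$ gives
\[
\int d_{BL}\big(P^e_t(\phi,\cdot),\pi'_{\theta_te}\big)\dd\pi\to0 .
\]
By convexity this integral is at least $\int d_{BL}(\pi_e,\pi_e')\dd\m$. So $\pi=\pi'$, and \eqref{e:mix} holds.
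\end{proof}

\section{Besicovitch pseudo almost periodic solutions in distribution}

Theorem \ref{t:reg} concerns almost every environment and almost every initial state. We now transfer it to a given network and a given solution. We write $\lambda_t=\Law x_t$.

\begin{lemma}\label{l:tr}
Assume $(H_1)$--$(H_5)$. Let $x$ be a bounded solution on $\T$ of \eqref{e:gen} with $e=\tilde u\in\cE$. Let $G\subset\T$ be measurable, with
\begin{equation}\label{e:G}
\M(\one_G|\tilde u-u|)=0,\qquad \M|\one_G(\cdot+\tau)-\one_G|=0\quad\text{for all }\tau .
\end{equation}
Then for each $\eps>0$ there is $\eps'>0$ such that, for $\tau\ge0$,
\begin{equation}\label{e:mod}
\M|u(\cdot+\tau)-u|<\eps'\quad\Longrightarrow\quad\M\big(\one_G(t)\,d_{BL}(\lambda_{t+\tau},\lambda_t)\big)<\eps .
\end{equation}
In particular, $\one_Gx$ is Besicovitch almost periodic in distribution.
\end{lemma}

\begin{proof}
Consider the measures
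\[
Q_l=\frac1{2l}\int_{G\cap[-l,l]}\dirac_{(\theta_t\tilde u,\lambda_t)}\dd t
\]
on $\cE\times\mathcal P(\cC)$, along any sequence $l\to\infty$. By \eqref{e:G}, $\M(\one_G\,d_\cE(\theta_t\tilde u,\theta_tu))=0$. By Lemma \ref{l:env}, the first marginals are thus relatively compact, and their limits are at most $\m$. By Kolmogorov's criterion, the family $\{P^e_\rho(\phi,\cdot):e\in\cE,\ \|\phi\|\le A\}$ is tight for each $A$. With \eqref{e:bdd}, this shows that the measures $\int\lambda\dd Q_l$ are tight on $\cC$. By Markov's inequality and Prokhorov's theorem, the second marginals of the $Q_l$ are then tight too.

Let $Q$ be a limit point. By \eqref{e:G} and the Markov property, $Q$ is invariant under the continuous maps $(e,\lambda)\mapsto(\theta_te,\lambda P^e_t)$. By ergodicity its first marginal is a multiple of $\m$. So Theorem \ref{t:reg} gives
\[
\int\dirac_e\otimes\lambda\dd Q=\sum_ap_a\pi^a,\qquad p_a\ge0,\quad\sum_ap_a\le1 .
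\]
By invariance and convexity, for every $t\ge0$,
\[
\int d_{BL}(\lambda P^e_\tau,\lambda)\dd Q=\int d_{BL}(\lambda P^e_{t+\tau},\lambda P^e_t)\dd Q\le\sum_ap_a\int d_{BL}\big(P^e_{t+\tau}(\phi,\cdot),P^e_t(\phi,\cdot)\big)\dd\pi^a .
\]
Letting $t\to\infty$ and using \eqref{e:mix}, we obtain
\begin{equation}\label{e:Q}
\int d_{BL}(\lambda P^e_\tau,\lambda)\dd Q\le\sum_ap_aD_a(\tau),\qquad D_a(\tau)=\int d_{BL}(\pi^a_{\theta_\tau e},\pi^a_e)\dd\m .
\end{equation}
The patterns with a resting level of modulus greater than $A$ have total weight at most $\M(\one_\T P(\|x_t\|>A))$. For large $A$ this is below $\eps/4$, for all limit points $Q$ at once. Only finitely many other patterns exist, since the $Z_j$ are closed and discrete.

By Lusin's theorem, each map $e\mapsto\pi^a_e$ is uniformly continuous on a set of measure close to $1$. So $D_a(\tau)\to0$ as $\int d_\cE(\theta_\tau e,e)\dd\m\to0$. By \eqref{e:env}, we can choose $\eps'$ so that the premise of \eqref{e:mod} gives $D_a(\tau)<\eps/2$ for these finitely many $a$. The upper mean in \eqref{e:mod} equals the left side of \eqref{e:Q} for some limit point $Q$. This proves \eqref{e:mod}.

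The numbers $\tau$ with $\M|u(\cdot+\tau)-u|<\eps'$ form a symmetric, relatively dense set. The last assertion now follows from \eqref{e:mod} and the second condition in \eqref{e:G}.
\end{proof}

Taking $\tilde u=u$ and $G=\T$ gives the first main result.

\begin{theorem}\label{t:ap}
Under $(H_1)$--$(H_5)$, every bounded solution of \eqref{e:net} is Besicovitch almost periodic in distribution. It inherits the translation numbers of the coefficients in the sense of \eqref{e:mod}, with $G=\T$.
\end{theorem}

\begin{theorem}\label{t:pap}
Assume $(A_1)$, $(A_2)$ and $(H_1)$--$(H_5)$, and let $p\ge2$. Let $\tilde u=u+u^0$ be bounded and measurable, with nonnegative delays, and let $|u^0|^p$ be $(\mu,\nu)$-ergodic. Let $x$ be a solution of the network with parameters $\tilde u$ such that $\sup_tE|x(t)|^p<\infty$. Then $x$ is Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution. The remainder $x^0$ can be chosen with $E|x^0(\cdot)|^p$ $(\mu,\nu)$-ergodic.
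\end{theorem}

\begin{proof}
Enlarge $\rho$ and $K$ so that $\tilde u\in\cE$. By $(A_2)$, each translate of $|u^0|^p$ is $(\mu,\nu)$-ergodic. By $(A_1)$ and dominated convergence, so is $\int_{-N}^N|u^0(\cdot+s)|^p\dd s$. This function dominates the indicator of the union $B_N$ of those intervals $[jN,(j+1)N)$, $j\in\Z$, on which $\int|u^0|^p>1$. So there are increasing numbers $l_N\ge2^N$ such that
\[
\mu\big((B_1\cup\dots\cup B_N)\cap[-l,l]\big)\le\nu([-l,l])/N\qquad\text{for }l\ge l_N .
\]
Let $G=\bigcup_N\{t\in\T\setminus B_N:l_N\le|t|<l_{N+1}\}$. Then $\one_{\T\setminus G}$ is $(\mu,\nu)$-ergodic. The set $G\cap[-l,l]$ is a union of $o(l)$ intervals, on each of which $\int|u^0|^p\le1$. Hence \eqref{e:G} holds, and Lemma \ref{l:tr} applies to $\one_Gx$. The remainder $x^0=\one_{\T\setminus G}\,x$ has the required properties.
\end{proof}

We next give a criterion for uniqueness and global stability in distribution. Call $z\in\prod_jZ_j$ a \emph{rest point} if the drift at the constant segment $z$ satisfies $\M|b(u(\cdot),z)|=0$.

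\begin{theorem}\label{t:uni}
Assume $(H_1)$--$(H_5)$. Suppose that the graph $j\to i$ is strongly connected and that there is no rest point. Then any two bounded solutions $x,x'$ of \eqref{e:net} on $\T$ satisfy
\[
\M\big(\one_\T\,d_{BL}(\Law x_t,\Law x_t')\big)=0 .
\]
For each bounded Lipschitz $F$ on $\cC$, the function $EF(x_t)$ is a limit in the mean on $\T$ of Bohr almost periodic functions.
\end{theorem}

\begin{proof}
By Lemma \ref{l:spread} and strong connectivity, in each $\pi^a$ the neurons are either all active or all resting. If all rest at $z$, then $\int_0^1|b(e(s),z)|\dd s=0$ for $\m$-almost every $e$. By Lemma \ref{l:env}, $z$ would be a rest point. So there is at most one stationary law $\pi$.

Let $Q$ be as in Lemma \ref{l:tr}, with $\tilde u=u$ and $G=\T$. It is nonzero, so $\pi$ exists. By invariance and \eqref{e:mix},
\[
\int d_{BL}(\lambda,\pi_e)\dd Q=\int d_{BL}(\lambda P^e_t,\pi_{\theta_te})\dd Q\le\int d_{BL}\big(P^e_t(\phi,\cdot),\pi_{\theta_te}\big)\dd\pi\to0 .
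\]
Thus $\lambda=\pi_e$ holds $Q$-almost everywhere. Every limit of the empirical measures of $(\theta_tu,\Law x_t,\Law x_t')$ is therefore carried by $\{\lambda=\lambda'\}$. This is the first assertion. For bounded Lipschitz $F'$ on $\cE$ we also get
\[
\M\big(\one_\T|EF(x_t)-F'(\theta_tu)|\big)\le\int|\pi_e(F)-F'(e)|\dd\m .
\]
The right side can be made arbitrarily small, and $F'(\theta_tu)\in\cB$ by Lemma \ref{l:env}.
\end{proof}

It remains to show that $(H_5)$ is sharp. The next lemma finds a regular sequence of times that a locked delay cannot overtake. It is a counterpart of the trapping annuli of \cite{BJ}.

\begin{lemma}\label{l:lock}
Let $r$ be admissible and locked. There are $\omega,s>0$ and numbers $\beta_k=k\omega+y_k$, with $(y_k)_{k\in\Z}\in\cB$, such that
\begin{equation}\label{e:beta}
\psi(\beta_k)+s\le\beta_{k+1}\quad(k\in\Z),\qquad\beta_{k-1}\le\psi^k(\beta_0)\quad(k\ge1).
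\end{equation}
\end{lemma}

\begin{proof}
Let $A^+_k(s)$ and $A^-_k(s)$ be the supremum and the infimum over $t$ of $(\psi+s)^k(t)-t$. If $\tau$ is an $\eps$-translation number of $\psi(t)-t$, induction gives
\begin{equation}\label{e:cmp}
(\psi+s+\eps)^k(t\pm\tau)\ge(\psi+s)^k(t)\pm\tau .
\end{equation}
Such $\tau$ are relatively dense. Hence $A^+_k(s)\le A^-_k(s')+C$ for $s<s'$, with $C$ independent of $k$. Since $r$ is locked, there is $h>0$ with $A^-_k(h)\le A^+_k(0)+\sup r$ for all $k$. Therefore
\[
A^+_k(0)\le A^+_k(h/2)\le A^-_k(h)+C\le A^+_k(0)+C+\sup r .
\]
The sequence $A^-_k(h)$ is superadditive, so $A^-_k(h)\le k\omega$, where $\omega=\lim_kA^-_k(h)/k>0$. We conclude that
\begin{equation}\label{e:om}
A^+_k(h/2)\le k\omega+C,\qquad A^+_k(0)/k\to\omega .
\end{equation}

For $0<s<h/2$ put
\[
\beta_k^s=\sup_{j\le k}\,(\psi+s)^{k-j}(j\omega),\qquad y_k^s=\beta_k^s-k\omega\in[0,C].
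\]
These numbers are nondecreasing in $s$ and satisfy the first inequality in \eqref{e:beta}. The integers $m$ for which $m\omega$ is an $\eps$-translation number of $\psi(t)-t$ are relatively dense. For them, \eqref{e:cmp} gives
\begin{equation}\label{e:sand}
y_k^{s-\eps}\le y^s_{k+m}\le y_k^{s+\eps}.
\end{equation}
So $k\mapsto\int_{s_1}^{s_2}y_k^s\dd s$ is Bohr almost periodic whenever $0<s_1<s_2<h/2$.

Let $\bar y(s)$ be the upper mean of the sequence $y^s$. Fix a continuity point $s$ of the monotone function $\bar y$ and of all the monotone functions $s\mapsto y_k^s$. The averages of $y^{s'}$ over $s'\in[s-\eps,s]$ and over $s'\in[s,s+\eps]$ are Bohr almost periodic sequences that enclose $y^s$. Their means lie in $[\bar y(s-\eps),\bar y(s+\eps)]$. Hence $y:=y^s\in\cB$.

Suppose that $\psi^k(\beta_0)<\beta_{k-1}$ for some $k\ge1$. By \eqref{e:cmp}, \eqref{e:sand} and the choice of $s$, we have $\psi^k(\beta_m)<\beta_{m+k-1}$ for a relatively dense set of $m$. Also $\psi(\beta_j)\le\beta_{j+1}$ for all $j$. So there is $k_1$ with $\psi^{k_1}(\beta_j)\le\beta_{j+k_1-1}$ for all $j$. Then $A^+_{lk_1}(0)\le l(k_1-1)\omega+O(1)$, which contradicts \eqref{e:om}.
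\end{proof}

\begin{theorem}\label{t:conv}
Let $r$ be admissible and locked. There are $d,\eta\in\cB$, with $\eta>0$, such that
\begin{equation}\label{e:ce}
\mathrm{d}x(t)=d(t)x(t-\eta(t))\dd t+\sin\big(\pi x(t-r(t))\big)\dd w(t)
\end{equation}
has a solution on a half-line which has bounded moments of all orders and is not Besicovitch almost periodic in distribution. Nor is it Besicovitch pseudo almost periodic in distribution when $\mu=\nu$ is Lebesgue measure.
\end{theorem}

Equation \eqref{e:ce} is \eqref{e:net} with $n=1$, $k_1=c_{11}=U_{11}=1$, $I_1=0$ and $f_1(x)=g_1(x)=x$. It satisfies $(H_1)$--$(H_4)$.

\begin{proof}
Take $\beta_k$ from Lemma \ref{l:lock}. Put $\alpha_k=\psi^k(\beta_0)\le\beta_k$ and $\ell=\min\{s/3,\,s/\mathrm{Lip}(\psi)\}$. Since $\psi(\alpha_{k+1})\ge\beta_{k+1}\ge\psi(\beta_k)+s$, we have
\begin{equation}\label{e:ord}
\beta_k+\ell\le\alpha_{k+1}\le\psi(\beta_k)\le\beta_{k+1}-3\ell\qquad(k\ge0).
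\end{equation}
Let $\vartheta_k=(-1)^{\text{binary digit sum of }k}$, $k\ge0$, be the Thue--Morse sequence. For $k\ne0$ put $\epsilon_k=(-1)^{j+1}$, where $2^j$ is the largest power of $2$ dividing $k$, and put $\epsilon_0=1$. Then $\vartheta_k=\epsilon_k\vartheta_{k-1}$ for $k\ge1$. Off the multiples of $2^j$, the sequence $(\epsilon_k)$ has period $2^j$. So it lies in $\cB$. Define
\[
(d(t),\eta(t))=\begin{cases}(\epsilon_k/\ell,\ \beta_k-2\ell-\beta_{k-1}),&t\in[\beta_k-2\ell,\beta_k-\ell),\\
(-1/\ell,\ 2\ell),&t\in[\beta_k-\ell,\beta_k),\\
(0,\ 2\ell),&\text{otherwise}.\end{cases}
\]
Both $d$ and $\eta-2\ell$ have the form $\sum_kF(t-k\omega;y_k,y_{k-1},\epsilon_k)$. Here $F$ is bounded, is supported in a fixed interval, and depends Lipschitz continuously in $L^1$ on its three parameters. Replace the sequences by Bohr almost periodic approximants and mollify $F$. This shows that $d,\eta\in\cB$.

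Start \eqref{e:ce} at time $\beta_0$ from the constant segment $1$. We claim that, almost surely,
\begin{equation}\label{e:tm}
x(t)=\vartheta_k\qquad\text{for }t\in[\beta_k,\alpha_{k+1}],\ k\ge0 .
\end{equation}
On $[\beta_0,\alpha_1]$ both the drift and the noise vanish, so \eqref{e:tm} holds for $k=0$. Assume it for $k-1$. Then the noise vanishes on $[\psi(\beta_{k-1}),\alpha_{k+1}]$, which contains $[\beta_k-3\ell,\alpha_{k+1}]$ by \eqref{e:ord}. On $[\beta_k-3\ell,\beta_k-2\ell]$ the solution equals a random constant $\xi$. On the next interval of length $\ell$, the drift reads $x$ on $[\beta_{k-1},\beta_{k-1}+\ell]$ and adds $\epsilon_k\vartheta_{k-1}=\vartheta_k$. On the following one, it reads $\xi$ and subtracts it. So $x(\beta_k)=\vartheta_k$, and $x$ stays constant until $\alpha_{k+1}$. This proves \eqref{e:tm}.

Between these intervals, $x$ is formed from $\pm1$ and a stochastic integral of a bounded integrand over a bounded time. So all its moments are bounded, and $E|x(t+\tau)-x(t)|^2\le C\tau$ for $t\ge\beta_0$ and $0\le\tau\le1$.

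Let $D(\tau)$ be the upper mean in Definition \ref{d:ap}. Then $D(\tau-\tau')$ is a pseudometric on $\R$, and $D(\tau)\to0$ as $\tau\to0$. Suppose that $x$ is Besicovitch almost periodic in distribution. Then this pseudometric is totally bounded. So is the pseudometric on $\Z$ defined by $D'(m)=\limsup_N\frac1N\sum_{k=0}^{N-1}|y_{k+m}-y_k|$. By the pigeonhole principle, for every $\eps>0$ there is $m\ge1$ with $D(m\omega)<\eps$ and $D'(m)<\eps$.

By Mahler \cite{Ma}, the correlations $\varrho(m)=\lim_N\frac1N\sum_{k<N}\vartheta_k\vartheta_{k+m}$ exist and satisfy
\[
\varrho(0)=1,\qquad\varrho(2m)=\varrho(m),\qquad\varrho(2m+1)=-\tfrac12\big(\varrho(m)+\varrho(m+1)\big).
\]
So $\varrho(1)=-\frac13$, and by induction $|\varrho(m)|\le\frac13$ for $m\ge1$. Hence the $k$ with $\vartheta_{k+m}\ne\vartheta_k$ and $|y_{k+m}-y_k|\le\ell/2$ have lower density at least $\frac13-2\eps/\ell$. For such $k$, on at least half of $[\beta_k,\beta_k+\ell]$, the laws of $x(t)$ and $x(t+m\omega)$ are $\dirac_1$ and $\dirac_{-1}$ in some order. Therefore
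\[
\eps>D(m\omega)\ge\frac{\ell}{2\omega}\Big(\frac13-\frac{2\eps}\ell\Big),
\]
which is false for small $\eps$.

Finally, if $x=x^1+x^0$, then $d_{BL}(\Law x(t),\Law x^1(t))\le2E\min\{|x^0(t)|,1\}\le2d_{BL}(\Law x^0(t),\dirac_0)$. So a remainder that is ergodic for Lebesgue measure does not change $D$. This gives the last assertion.
\end{proof}

Theorems \ref{t:ap} and \ref{t:conv} combine to a characterization.

\begin{corollary}\label{c:iff}
An admissible delay $r$ is unlocked if and only if, in every network satisfying $(H_1)$--$(H_4)$ with $r_{11}=\dots=r_{nn}=r$, every bounded solution is Besicovitch almost periodic in distribution.
\end{corollary}

\section{Examples}

\begin{example}[Unlocked delays]
Positive constant delays are unlocked. So is every transport delay, defined by $\int_{t-r(t)}^tv(s)\dd s=1$ with $v$ Bohr almost periodic and $\inf v>0$. Indeed, in the variable $\int_0^tv$, the map $\psi$ adds $1$, while $\psi+h$ adds at least $1+h\inf v$.
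\end{example}

\begin{example}[Sinusoidal delays]
Fix $0<\kappa<1$, and let $r(t)=a+\kappa\sin t$ with $a>\kappa$. Delays of this type occur in the example of \cite{LCL}. The access maps form the Arnold family. We use three classical facts about it \cite{He}, \cite[Chapter I]{MS}:
\begin{itemize}
\item the rotation number is locally constant on an open dense set of $a$;
\item it is an irrational multiple of $2\pi$ on a set of $a$ of positive Lebesgue measure;
\item such an irrational rotation number strictly increases when the map is raised.
\end{itemize}
The inverse maps satisfy $\psi_{a+\eps}(t)=\psi_a(t+\eps)\ge\psi_a(t)+\eps/2$. By Remark \ref{r:rot}, $r$ is locked on the first set and unlocked on the second. So the property in Corollary \ref{c:iff} holds for a nowhere dense set of mean delays of positive measure. In particular, it holds for $r\equiv2\pi$ and fails for $r=2\pi+\kappa\sin t$, however small $\kappa$ is.
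\end{example}

\begin{example}[Arbitrary weights]
Let $n=2$, $k_i=1$, $f_j=g_j=\delta_j=\tanh$, and
\[
U=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad r_{11}=r_{22}=1,\quad r_{12}=r_{21}=2\pi+\tfrac12\sin t,\quad I=(\cos t+\cos\sqrt2t,\ 0).
\]
Let $c_{ij}$, $d_{ij}$ and $\eta_{ij}\ge0$ be arbitrary elements of $\cB$, possibly large or discontinuous. All solutions of the initial value problem are bounded, by variation of constants. The only possible rest point is $0$, and the input excludes it. By Theorems \ref{t:ap} and \ref{t:uni}, all these solutions are Besicovitch almost periodic in distribution, and their laws agree in the mean.
\end{example}

\begin{example}[The conclusion needs translation numbers]
On $[j!,j!+j^2]$, $j\ge3$, let $k(t)=1$ and $I(t)=z_j$, where $z_j\in\{0,1\}$ is the parity of $j$. Let $k=I=0$ elsewhere. The network
\[
\mathrm{d}x=\big[-k(t)x+I(t)-(1-k(t))\sin2\pi x\big]\dd t+\pi^{-1}\sin(\pi x(t-1))\dd w,\qquad x_0=0,
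\]
satisfies $(H_1)$--$(H_5)$, since its coefficients are constant off a set of density zero. Also $Ex(t)^2\le C(1+t)^2$.

Put $y=x-z_j$. On $[j!,j!+j^2]$ we have $\frac{\mathrm d}{\mathrm dt}Ey(t)^2\le-2Ey(t)^2+Ey(t-1)^2$. By Halanay's inequality, $Ey^2\le C(j!)^2\exp(-cj^2)$ on the last unit of this interval, for some $c>0$. Afterwards, $y(t)^2+\int_{t-1}^ty^2$ is a supermartingale until time $(j+1)!$ or until $|y|$ reaches $\frac14$. So the supremum of $|y|$ on $[j!+j^2,(j+1)!]$ tends to $0$ in probability.

Thus $x$ is bounded, but $E\tanh x(t)$ has no mean value. Hence Theorem \ref{t:ap} cannot be strengthened to approximation in the mean by Bohr almost periodic functions, and rest points cannot be allowed in Theorem \ref{t:uni}.
\end{example}

\section{Conclusion}

For networks satisfying $(H_1)$--$(H_4)$ with unlocked diagonal noise delays, Besicovitch almost periodicity in distribution needs no contraction. It holds for every bounded solution. Under bounded ergodic perturbations of all parameters, solutions with bounded $p$-th moments, $p\ge2$, are pseudo almost periodic. Each locked delay admits a counterexample in the class, although a particular network with a locked delay may still be well behaved.

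Several questions are left open. We have not treated noise delays that touch zero, or singular noise weight matrices. Theorem \ref{t:uni} gives no rate of convergence. We also do not know whether every locked delay admits a counterexample with Bohr almost periodic coefficients.

\end{document}
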